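\documentclass[a4paper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\pathset}{\operatorname{path}}

\title{Anti-Collapse Without Halfspaces:\\ A Direct Proof of Balance for BRANCH-MoE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
BRANCH-MoE routes tokens through a binary tree of sigmoid gates, each centered
at the mean score of its own traffic. Its main guarantee is that, for linear
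scores and log-concave arrivals, each child receives at least a $1/(2\ee)$
share of its parent's routing mass. The existing proof compares the gate with a
hard threshold and invokes Gr\"unbaum's halfspace inequality. We remove this
detour. As a function of the anchor, the mass of the left child is itself a
smooth log-concave distribution function, and integrating one tangent-line
inequality gives the result. The proof quotes no theorem of convex geometry;
its only geometric input is that lengths of intervals add. It also improves the
branch bound to $1/\ee$ and the depth-$D$ leaf bound from $(2\ee)^{-D}$ to
$\ee^{-D}$, both of which are optimal. Under an anchor error $\delta$, it gives
the branch bound $\ee^{-1-|\delta|}$ with no assumption on the density of the
score.
\end{abstract}

\section{Introduction}

A mixture-of-experts layer wastes capacity when some of its experts receive
almost no traffic. The BRANCH-MoE router of \citet{fu2026branch} addresses this
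by arranging the experts in a tree and subtracting from each node's score an
\emph{anchor}, an estimate of the mean score at that node. The theorem behind
the design, which we take as their main result, is that anchoring prevents the
routing mass from collapsing. It consists of their Corollary~4.5, their
Lemma~4.4, and the leaf bounds derived from them. For a linear score and a
log-concave arrival law, it bounds the relative masses $\pi_+,\pi_-$ of the two
children by
\begin{equation}
  \min\{\pi_+,\pi_-\}\ge\frac1{2\ee}\quad\text{if }\delta=0,
  \qquad
  \min\{\pi_+,\pi_-\}\ge\frac12\Bigl(\frac1\ee-A|\delta|\Bigr)_+ .
  \label{eq:source}
\end{equation}
Here $\delta$ is the anchor error, and the second bound assumes that the score
has a density bounded by $A$. The leaf bounds are the products of these
quantities along a path.

\medskip
\noindent\textbf{Limitations of the halfspace argument.}
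The existing proof passes through a theorem about a different router, one that
makes hard decisions. That theorem is cited, and it carries all of the
difficulty. A further comparison is then needed to return to the sigmoid. This
comparison loses a factor of two at every level, and the resulting bound is
zero once $A|\delta|\ge1/\ee$.

We instead let the anchor vary and study the sigmoid gate itself. If $Z$ is the
centered score, then $G(t):=\E[\sigma(t-Z)]$ is the mass of the left child at
anchor error $t$. The function $\log G$ is concave, and $G'$ is a probability
density with mean zero. With $c$ the slope of $\log G$ at zero,
\[
  -1=\int_\R G'(t)\log G(t)\,dt
  \le\int_\R G'(t)\bigl(\log G(0)+ct\bigr)\,dt=\log G(0).
\]

\noindent\textbf{Our contributions.}
\begin{enumerate}[leftmargin=*,itemsep=1pt,topsep=2pt]
  \item \textbf{A direct proof} (Section~\ref{sec:anticollapse}). The display
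  above and one elementary lemma, which we prove in full, give the
  anti-collapse theorem. There is no intermediate result about hard routing.
  \item \textbf{Stronger bounds.} The same argument doubles both right-hand
  sides of \eqref{eq:source} and gives a positive bound for every anchor error.
  \item \textbf{Limits to further improvement} (Section~\ref{sec:limits}). The
  exact-anchor constants are optimal. Moreover, any dimension-free branch bound
  implies our one lemma for positive continuous functions on a cube, so the
  lemma reflects a difficulty in the theorem itself.
\end{enumerate}

\section{Background and Related Work}
\label{sec:related}

A function $F:\R^k\to[0,\infty)$ is \emph{log-concave} if
\[
  F\bigl((1-\lambda)x+\lambda y\bigr)\ge F(x)^{1-\lambda}F(y)^\lambda
  \qquad\text{for all }x,y\in\R^k,\ 0<\lambda<1.
\]
Products, minima, finite pointwise limits, and affine substitutions preserve
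this property. The superlevel sets of $F$ are convex, so $F$ is Lebesgue
measurable. We call a law log-concave if it has a log-concave density on its
affine support.

\citet{grunbaum1960} proved that a halfspace containing the centroid of a
convex body contains at least a $1/\ee$ fraction of its volume. Versions for
log-concave laws appear in \citet{caplin1991voter} and
\citet[Lemma~5.4]{lovasz2007}. The shortest proof we know is that of
\citet[Lemma~2.1 and Theorems~3.1 and~1.4]{fradelizi2025}, which is the closest
earlier work to ours. Inserting it into the argument of \citet{fu2026branch}
gives the following route to \eqref{eq:source}.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
  \item The mass of a moving halfspace is log-concave, by the Pr\'ekopa--Borell
  theorem.
  \item Apart from a degenerate case, the score has a marginal density, which
  reduces the problem to a law on an interval.
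  \item Jensen's inequality on that interval gives Gr\"unbaum's inequality.
  \item The pointwise bound $\sigma(z)\ge\frac12\one\{z\ge0\}$ transfers it to
  the sigmoid.
  \item The density bound controls the effect of moving the threshold.
\end{enumerate}

Our ingredients are classical. Averaging the logarithm of a distribution
function against its own density is the idea of step~(c), and we borrow it.
Lemma~\ref{lem:integration} is the theorem of \citet{prekopa1973}, and we prove
it by the standard level-set method \citep{brascamp1976,gardner2002}. Reading a
sigmoid as a threshold with logistic noise is the random-utility form of the
logit model \citep{mcfadden1974}, and \citet{caplin1991competition} used the
Pr\'ekopa--Borell theorem to obtain concavity properties of aggregate choice
shares. What we add is the observation that these ideas apply to the soft
branch mass directly, which makes steps~(b) and~(d) unnecessary.

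\section{Architecture: The Anchored Routing Tree}
\label{sec:architecture}

We use the frozen router of \citet[Section~4.2]{fu2026branch}, with a single
index for nodes. Each internal node $v$ of a complete binary tree of depth $D$
has a score $f_v:\R^{d_{\rm in}}\to\R$ and an anchor $a_v\in\R$. Let
$\sigma(z):=1/(1+\ee^{-z})$. The root has mask $1$, and the right and left
children $v+$ and $v-$ of $v$ have masks
\begin{equation}
  m_{v\pm}(x):=m_v(x)\,\sigma\bigl(\pm(f_v(x)-a_v)\bigr).
  \label{eq:cascade}
\end{equation}
For a leaf $\ell$, let $\pathset(\ell)$ be the set of its $D$ ancestors.

\medskip
\noindent\textbf{Arrival laws.}
For a random input $X$, the mass of $v$ is $q_v:=\E[m_v(X)]>0$. The arrival law
$\cD_v$ is the law of $X$ reweighted by $m_v/q_v$. The population anchor, the
anchor error, and the branch masses are
\[
  \nu_v^\star:=\E_{\cD_v}[f_v(X)],\qquad
  \delta_v:=a_v-\nu_v^\star,\qquad
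  \pi_{v,\pm}:=\E_{\cD_v}\bigl[\sigma\bigl(\pm(f_v(X)-a_v)\bigr)\bigr]
  =\frac{q_{v\pm}}{q_v}.
\]
The definition of $\nu_v^\star$ presupposes an integrable score. This is
automatic for affine scores and log-concave laws.

\medskip
\noindent\textbf{The gate.}
The derivative $\sigma'=\sigma(1-\sigma)$ is the logistic density. It is
bounded and continuous, has mean zero, and satisfies $0<\sigma'\le\sigma$.
Since $(\log\sigma)'=1-\sigma$ is decreasing, $\sigma$ is log-concave.

\section{Theoretical Analysis}
\label{sec:theory}

We first state the anti-collapse bounds and then ask how much room they leave.
Appendix~\ref{app:proofs} contains all proofs, in the order of the statements.

\subsection{Branch-mass concavity and anti-collapse}
\label{sec:anticollapse}

\begin{lemma}[Integration preserves log-concavity; Pr\'ekopa]
\label{lem:integration}
Let $F:\R\times\R^n\to[0,\infty)$ be log-concave, and suppose that
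$H(t):=\int_{\R^n}F(t,x)\,dx$ is finite for every $t$. Then $H$ is log-concave.
\end{lemma}

\begin{theorem}[Anti-collapse at a node]
\label{thm:node}
If $\cD_v$ is log-concave and $f_v$ is affine, then for every anchor,
\begin{equation}
  \min\{\pi_{v,+},\pi_{v,-}\}\ge\ee^{-1-|\delta_v|}.
  \label{eq:node-exp}
\end{equation}
If, in addition, the centered score has a density bounded by $A_v$ under
$\cD_v$, then
\begin{equation}
  \min\{\pi_{v,+},\pi_{v,-}\}\ge\Bigl(\frac1\ee-A_v|\delta_v|\Bigr)_+ .
  \label{eq:node-density}
\end{equation}
\end{theorem}

\begin{corollary}[Anti-collapse at a leaf]
\label{cor:leaf}
Suppose that $\cD_v$ is log-concave and $f_v$ is affine for every
$v\in\pathset(\ell)$. This holds whenever the input law is log-concave and
these scores are affine. Then
\begin{equation}
  q_\ell\ge\exp\Bigl(-D-\sum_{v\in\pathset(\ell)}|\delta_v|\Bigr)
  \qquad\text{and}\qquad
  q_\ell\ge\prod_{v\in\pathset(\ell)}\Bigl(\frac1\ee-A_v|\delta_v|\Bigr)_+,
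  \label{eq:leaf}
\end{equation}
where the second bound assumes the density condition along the path.
\end{corollary}

At $\delta_v=0$, \eqref{eq:node-exp} is twice the first bound in
\eqref{eq:source}, and \eqref{eq:node-density} is always twice the second. The
leaf bounds of \citet{fu2026branch} therefore improve by a factor of $2^D$, the
number of experts. With $16$ experts and exact anchors, the guaranteed leaf
mass rises from about $0.0011$ to about $0.018$.

\paragraph{Interpretation.}
The halfspace route treats the sigmoid as an imperfect threshold, but the
sigmoid is the easier of the two to analyze. For every law of the score,
including a point mass, $G$ is positive and continuously differentiable on the
whole line. We therefore never construct a marginal density, restrict to its
support, or separate a degenerate case, so step~(b) of
Section~\ref{sec:related} disappears. Since $G$ is exactly the quantity to be
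bounded, step~(d) disappears too. The work of steps~(a), (c), and~(e) is done
on this one function: we show that it is log-concave, integrate its tangent
inequality, and bound its derivative.

\subsection{Sharpness and the role of the lemma}
\label{sec:limits}

The next two results are not used in the proof of anti-collapse.

\begin{proposition}[Optimal constants]
\label{prop:sharp}
Let $X$ be a standard exponential variable, let every node use the score
$f_v(x)=Mx$, and let every anchor be exact. As $M\to\infty$, the mass of the
rightmost leaf tends to $\ee^{-D}$. Hence, at exact anchors, neither the branch
bound $1/\ee$ nor the leaf bound $\ee^{-D}$ can be increased.
\end{proposition}

One might hope to trade the spare factor of two in \eqref{eq:source} for an
argument too weak to give Lemma~\ref{lem:integration}. The familiar
tensor-power trick shows that lowering the constant does not help in this way.

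\begin{proposition}[Anti-collapse implies log-concavity of marginals]
\label{prop:converse}
Assume that there is a constant $\rho>0$ such that $\pi_+\ge\rho$ at the exact
anchor, for every linear score and every log-concave law in every dimension.
It then follows, without Lemma~\ref{lem:integration}, that
$H(t):=\int_{[0,1]^n}F(t,x)\,dx$ is log-concave for every positive continuous
log-concave $F$ on $[0,1]\times[0,1]^n$.
\end{proposition}

\medskip
\noindent\textbf{Conclusion and limitations.}
Working with the soft branch mass removes the reduction to hard routing and
gives the optimal exact-anchor constants. The simplification lies in the steps
removed. The remaining steps are classical, and we do not claim a new proof of
Pr\'ekopa's theorem. Like the original result, ours concerns soft mass under
affine scores and does not guarantee top-$K$ execution. The results of
\citet{fu2026branch} on anchor tracking, expert optimization, and communication
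are independent of anti-collapse and already have short direct proofs, so we do
not revisit them.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Anti-collapse}

\begin{proof}[Proof of Lemma~\ref{lem:integration}]
The log-concave functions $\min\{F,R\}\one\{\|x\|_\infty\le R\}$ increase to
$F$ as $R\to\infty$. By monotone convergence, we may assume that $F$ is bounded
and vanishes for $x$ outside a cube. Both properties survive integration in one
coordinate. By Fubini's theorem, it therefore suffices to treat
$H(y)=\int_\R F(y,s)\,ds$, where $y$ collects all the other variables.

Fix $y_0,y_1$ and $0<\lambda<1$, and put $y_\lambda:=(1-\lambda)y_0+\lambda y_1$.
For $i=0,1$, let $M_i:=\sup_sF(y_i,s)$. If $M_0M_1=0$, there is nothing to
prove. Otherwise, set $M_\lambda:=M_0^{1-\lambda}M_1^\lambda$ and
\[
  I_i(u):=\{s:F(y_i,s)>uM_i\},\qquad i\in\{0,\lambda,1\},\quad 0<u<1.
\]
By log-concavity, $I_0(u)$ and $I_1(u)$ are nonempty intervals, and
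$I_\lambda(u)\supseteq(1-\lambda)I_0(u)+\lambda I_1(u)$. Lengths of intervals
add, so $|I_\lambda(u)|\ge(1-\lambda)|I_0(u)|+\lambda|I_1(u)|$. Integrating
over $u$ and applying the arithmetic--geometric mean inequality gives
\[
  \frac{H(y_\lambda)}{M_\lambda}
  \ge\int_0^1|I_\lambda(u)|\,du
  \ge(1-\lambda)\frac{H(y_0)}{M_0}+\lambda\frac{H(y_1)}{M_1}
  \ge\frac{H(y_0)^{1-\lambda}H(y_1)^\lambda}{M_\lambda}.
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:node}]
Drop the index $v$. Replacing $(f,a)$ by $(-f,-a)$ exchanges the children and
preserves $|\delta|$ and $A$, so it suffices to bound $\pi_-$. Identify the
affine support of $\cD$ with $\R^n$, and let $h$ be its density. For
$X\sim\cD$, put $Z:=f(X)-\nu^\star$ and
\[
  G(t):=\E[\sigma(t-Z)]
  =\int_{\R^n}h(x)\,\sigma\bigl(t-f(x)+\nu^\star\bigr)\,dx,
  \qquad\text{so that }\pi_-=G(\delta).
\]
By bounded convergence, $G$ increases from $0$ to $1$ and has the continuous
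derivative $G'(t)=\E[\sigma'(t-Z)]$. This is the density of $Z$ plus an
independent logistic variable, so it has mean zero.

The integrand defining $G$ is log-concave in $(t,x)$. By
Lemma~\ref{lem:integration}, $\log G$ is concave, so it lies below its tangent
line $t\mapsto\log G(0)+ct$ at zero. Substituting $u=G(t)$, we obtain
\[
  -1=\int_0^1\log u\,du=\int_\R G'(t)\log G(t)\,dt
  \le\int_\R G'(t)\bigl(\log G(0)+ct\bigr)\,dt=\log G(0).
\]
Thus $G(0)\ge1/\ee$.

Since $0<\sigma'\le\sigma$, we have $0<(\log G)'\le1$. Hence
$G(\delta)\ge G(0)\ee^{-|\delta|}$, which gives \eqref{eq:node-exp}. If $Z$ has
a density bounded by $A$, then $0<G'\le A\int_\R\sigma'=A$. Hence
$G(\delta)\ge G(0)-A|\delta|$, which together with $G>0$ gives
\eqref{eq:node-density}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:leaf}]
Since $q_{v\pm}=q_v\pi_{v,\pm}$ and the root has mass one, $q_\ell$ is the
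product of the $D$ branch masses on its path. Bounding each by
Theorem~\ref{thm:node} gives \eqref{eq:leaf}. If the scores on the path are
affine, then by \eqref{eq:cascade} each mask on it is a product of log-concave
functions. Multiplying by a log-concave input density shows that each arrival
law is log-concave.
\end{proof}

\subsection{Sharpness and the converse}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $m_d$ be the mask of the rightmost node at depth $d$. We show by induction
that $m_d(x)\to\one\{x>d\}$ for almost every $x>0$ as $M\to\infty$. This is
clear for $d=0$. If it holds for $d$, then dominated convergence gives
\[
  b_d:=\frac{\E[Xm_d(X)]}{\E[m_d(X)]}\longrightarrow\E[X\mid X>d]=d+1.
\]
The exact anchor is $Mb_d$, so
$m_{d+1}(x)=m_d(x)\sigma(M(x-b_d))\to\one\{x>d+1\}$ almost everywhere. It
follows that $\E[m_D(X)]\to\Pp(X>D)=\ee^{-D}$. The case $D=1$ gives the claim
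for a single branch.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Suppose that the continuous function $\log H$ falls below one of its chords.
Restrict $t$ to the closure of a maximal interval on which it does so, divide
$F$ by the exponential of the chord, and rescale the interval to $[0,1]$. These
operations preserve the hypotheses on $F$. We now have $H(0)=H(1)=1$ and $H<1$
on $(0,1)$.

Fix $0<\varepsilon<\min\{\rho,1\}$. For $N\ge1$ and $\theta\in\R$, the density
on $[0,1]^{1+Nn}$ proportional to $\ee^{N\theta t}\prod_{i=1}^NF(t,x_i)$ is
log-concave. Its first coordinate has density proportional to
$(\ee^{\theta t}H(t))^N$. The mean of this coordinate increases continuously
from $0$ to $1$ as $\theta$ ranges over $\R$. Choose $\theta_N$ to make the mean
equal to $\varepsilon$, and call the resulting coordinate $T_N$.

For fixed $\theta>0$, the function $\ee^{\theta t}H(t)$ has its unique maximum
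at $t=1$, so the mean tends to $1$ as $N\to\infty$. For fixed $\theta<0$, the
mean likewise tends to $0$. By monotonicity, $\theta_N\to0$, so
$\ee^{\theta_Nt}H(t)\to H(t)$ uniformly.

Given $0<\eta<1/2$, choose $r,r'$ with $\max_{[\eta,1-\eta]}H<r<r'<1$. For
large $N$, the function $\ee^{\theta_Nt}H(t)$ is at most $r$ on $[\eta,1-\eta]$
and at least $r'$ on a fixed interval $[0,\kappa]$ with $\kappa>0$. Hence
\[
  \Pp(\eta\le T_N\le1-\eta)\le\kappa^{-1}(r/r')^N\longrightarrow0.
\]
Since $\E[T_N]=\varepsilon$, the variable $T_N$ converges in law to a Bernoulli
variable with mean $\varepsilon$. Applying the assumed branch bound to the
score $Mt$ gives
\[
  \rho\le\lim_{N\to\infty}\E\bigl[\sigma\bigl(M(T_N-\varepsilon)\bigr)\bigr]
  =(1-\varepsilon)\sigma(-M\varepsilon)
  +\varepsilon\,\sigma\bigl(M(1-\varepsilon)\bigr).
\]
Letting $M\to\infty$ yields $\rho\le\varepsilon$, a contradiction.
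\end{proof}

\end{document}
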